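\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bh{\widehat{\beta}}
\def\tail{\operatorname{tail}_d}
\def\supp{\operatorname{supp}}
\def\sd{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Greedy Algorithm for Multiple Sparse Regression\\ with Optimal Thresholds at Every Level of Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies support recovery for $r$ sparse regressions on $p$ features, where some features are shared between tasks and others are not. We give a forward-backward greedy algorithm that separates and recovers the two kinds exactly. Each design only needs bounded restricted eigenvalues at a constant multiple of \emph{that task's own} sparsity. In units of the noise level, a non-shared coefficient needs squared magnitude of order $\log(pr)$. If no feature is used by more than $k$ tasks, a shared feature needs pooled energy of order $\log p+k\log(1+\sqrt{r\log p}/k)$. We prove matching lower bounds, so well-conditioned designs require no more signal, up to constants, than orthogonal ones. The theorem of Jalali and Sanghavi for this problem requires signals that are larger by polynomial factors in $r$ and in the sparsity, as well as a stronger condition on the designs.
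\end{abstract}

\section{Introduction}
This paper is about the {\bf multiple sparse linear regression} problem. We observe
\[
y^{(j)}=X^{(j)}\beta^{*(j)}+z^{(j)},\qquad X^{(j)}\in\real^{n_j\times p},\qquad j=1,\dots,r,
\]
and seek the matrix $\beta^*\in\real^{p\times r}$ with columns $\beta^{*(j)}$. A row with at least $d$ non-zero entries is \emph{shared}. The non-zero entries of the other rows are \emph{singletons}. The sparsity $s_j^*$ of task $j$ counts the shared rows and the singletons of that task, and $s^*=\max_j s_j^*$.

In the {\bf high-dimensional setting}, a task may have far fewer samples than $\beta^*$ has non-zero rows. One therefore wants \emph{local} assumptions, which constrain $X^{(j)}$ only at sparsity comparable to $s_j^*$. Jalali and Sanghavi \cite{JS} stated such a guarantee for a greedy algorithm that adds and removes rows and singletons, with relative weight $w\in(d-1,d)$, $w<r$. However, their signal requirement grows with both $r$ and $s^*$. It is more demanding than what is needed to solve the tasks one at a time.

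{\bf Our Contribution:} We find the order of the signal strength that is needed under local assumptions, and attain it in polynomial time. Suppose every row has at most $k$ non-zero entries; $k=r$ is always allowed. The table gives the orders of the requirements for Gaussian noise, $n_j=n$ and bounded condition numbers. Signals are squared and measured in units of $\sigma^2/n$.

\begin{center}\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
 & eigenvalue order, task $j$ & singleton & shared row\\ \hline
Greedy dirty model \cite{JS} & $(r/w)s_j^*$ & $(r^3/w^2)s^*\log(pr)$ & the same, for $d$ entries\\
Separate greedy \cite{Zhang,LFY} & $\|\beta^{*(j)}\|_0$ & $\log(pr)$ & the same, for all non-zeros\\
Group greedy \cite{Qian} & number of non-zero rows & $r+\log p$, as a row & $r+\log p$\\ \hline
Theorem \ref{thm:main} & $s_j^*$ & $\log(pr)$ & $\log p+k\log\big(1+\frac{\sqrt{r\log p}}{k}\big)$\\ \hline
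\end{tabular}
\end{center}

Our row condition concerns the total energy outside the $d-1$ largest entries. Theorem \ref{thm:lower} shows that the singleton threshold is optimal, and that the row threshold is optimal whenever $d\le k/2+1$. Theorem \ref{thm:main} also covers the deterministic noise of \cite{JS}.

There are two difficulties. First, a task with many singletons must not bring in false rows that overload the other tasks. Second, our row threshold can lie far below the squared error, of order $r$, with which least squares estimates a row even on the true support. It also lies far below the fluctuation $\sqrt{r\log p}$ of that error when $k\ll\sqrt{r\log p}$. Support recovery thus cannot be deduced from an error bound.

\subsection{Related Work}
{\bf Regularization approaches:} The ``dirty model'' of rows plus singletons is due to \cite{JRSR}, where it is analyzed under incoherence conditions. Yang and Lozano \cite{YL} weaken those conditions with non-convex penalties. The thresholded group Lasso finds rows of energy $r+\log p$ under a coherence condition \cite{Lounici}.

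{\bf Greedy methods:} Besides \cite{JS}, the closest results are those for forward-backward selection of single features \cite{Zhang,LFY} and of groups \cite{Qian}. Hard thresholding recovers sparse groups exactly when both the groups and their individual entries are large enough \cite{LLZY}. We take the two classes of objects from \cite{JS}, rounds of expansion and pruning from \cite{DM,NT}, and decreasing thresholds from \cite{Ndaoud}.

{\bf Orthogonal designs:} Here the rows can be tested separately, and row selection is studied in \cite{KLW,BMNT}. Our row threshold is the detection rate for a sparse normal mean \cite{Baraud,CCT}, adjusted for multiplicity as in \cite{LGS}. Our truncated, centered score is a smooth version of the statistic of \cite{CCT}. The new result is that this rate is attained for correlated deterministic designs, in the presence of singletons, under local assumptions.

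\section{Our Algorithm}
Stack the tasks into one regression $y=X\beta^*+z$ with block-diagonal $X$. Its columns $x_e$ are indexed by entries $e=(i,j)\in[p]\times[r]$. For a set $A$ of entries, let $A_j$ be its part in task $j$, and let $P_A$ be the projection onto the span of $X_A$. Define two families of vectors:
\begin{itemize}
\item $u_e(A)$ is the unit vector along $(I-P_A)x_e$, or zero if that vector vanishes;
\item $h_e(A)$ is row $e$ of the pseudo-inverse $X_A^+$, which we pad with zero rows outside $A$.
\end{itemize}
Adding $e$ to $A$ and refitting lowers the residual sum of squares by $\ip{u_e(A)}{y}^2$. The least squares coefficient of $e$ is $\ip{h_e(A)}{y}$.

Given $\theta,\sigma\ge0$, the {\bf score} of a vector $u$ is
\[
\chi(u)=\phi(\ip{u}{y})-\E\,\phi(\sigma\|u\|\xi),\qquad \phi(t)=(|t|-\theta)_+^2,\qquad \xi\sim\mathcal N(0,1).
\]
The truncation silences most tasks that do not use a feature, and the centering removes the expected contribution of the rest.

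The algorithm maintains a \emph{state} $\Omega=(B,S)$, made of a set $B$ of rows and a set $S$ of singletons outside those rows. Its support is $A=S\cup(B\times[r])$. A {\bf round} with thresholds $(a,b)$ has two phases.
\begin{enumerate}
\item In the \emph{forward phase}, the reward of a singleton $e$ is $\chi(u_e(A))$ and the reward of a row $i$ is $\sum_j\chi(u_{ij}(A))$. While some singleton has reward above $a$ or some row has reward above $b$, add the object with the largest ratio of reward to threshold, and update $A$. An added row absorbs its singletons.
\item In the \emph{backward phase}, compute $\bh=X_A^+y$ and $Z=\{e:\bh_e^2>\Gamma a\}$. The cost of row $i\in[p]$ is
\[
c_i=\min\Big\{\sum_{j\notin J}\chi(h_{ij}(A)):\ |J|\le d-1,\ \{i\}\times J\subseteq Z\Big\},
\]
which is found by sorting. The new state is $B'=\{i:c_i>\Gamma b\}$ and $S'=Z\setminus(B'\times[r])$.
\end{enumerate}
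The backward phase can thus break a row into singletons, or merge singletons into a row.

\begin{algorithm}[h]
\caption{Greedy Dirty Model with Centered Scores}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} data, $d$, score parameters $\theta,\sigma$, thresholds $\epsilon_s,\epsilon_b$, backward factor $\Gamma$
\STATE $B,S\leftarrow\emptyset$,\quad $t_1\leftarrow\lceil\log_2(1+\|y\|^2/\epsilon_s)\rceil$,\quad $t_2\leftarrow\lceil\log_2(12pr)\rceil$
\STATE {\bf Stage I:} for $t=t_1,t_1-1,\dots,0$, run a round with $(a,b)=(2^t\epsilon_s,\infty)$
\STATE {\bf Stage II:} for $t=t_2,t_2-1,\dots,-t_2$, run a round with $(a,b)=(\epsilon_s,2^{\max(t,0)}\epsilon_b)$
\STATE {\bf Output:} $\widehat B=B$, $\widehat S=S$ and $\bh=X_A^+y$
\end{algorithmic}
\end{algorithm}

{\bf Convergence:} Each forward step enlarges $A$, and the number of rounds is logarithmic. On the event of Theorem \ref{thm:main}, a round adds at most $\eta s_j^*$ columns to task $j$. Each costs $O(n_jp)$ operations with Gram--Schmidt updates. The sparsities are not inputs.

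\section{Performance Guarantees}
\emph{Shared and non-shared features:} Let $p\ge2$, $1\le d\le r+1$ and $1\le k\le r$. Every row of $\beta^*$ has at most $k$ non-zero entries. Let $B^*$ be the set of shared rows and $S^*$ the set of singletons.\footnote{In \cite{JS} the definition of a shared row asks for more than $d$ entries, while the signal condition and Remark 3 there use at least $d$. We follow the latter.} Put
\[
T=S^*\cup(B^*\times[r]),\qquad s_j^*=\max(1,|T_j|),\qquad s_b=\max(1,|B^*|)\le s_j^*.
\]

{\bf Restricted Eigenvalue Property (REP):} Task $j$ satisfies $REP(K)$ if
\[
\|\delta\|^2\le\|X^{(j)}\delta\|^2\le\kappa\|\delta\|^2\qquad\text{whenever }\|\delta\|_0\le K.
\]
The lower constant $1$ is a normalization, reached by rescaling $X^{(j)}$ and $\beta^{*(j)}$. Our $\kappa$ plays the role of $\rho^2$ in the proofs of \cite{JS}. We fix
\[
\Gamma=10^5\kappa,\qquad\Lambda=10^5\kappa^2,\qquad\eta=1100\,\kappa\Gamma,\qquad K_j=\eta s_j^*.
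\]

{\bf Noise levels:} We treat two models. Each defines a level $\alpha$ for singletons and a level $\tau$ for rows.
\begin{itemize}
\item[(G)] The noise is $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For $\zeta\in(0,\frac12]$, let $\ell=\log(p/\zeta)$ and
\[
\psi(k)=\ell+k\log\big(1+\sqrt{r\ell}/k\big).
\]
With $C_0$ a large absolute constant, set
\[
\alpha=C_0\kappa\sigma^2\psi(1),\qquad\tau=C_0\kappa\sigma^2\psi(k),\qquad\theta^2=4\sigma^2\big(\log(\sqrt{r\ell}/k)\big)_+.
\]
\item[(D)] The noise is any vector with $\|X^Tz\|_\infty\le\lambda$, where $\lambda>0$. Set $\sigma=\theta=0$, $\alpha=3\kappa\eta s^*\lambda^2$ and $\tau=r\alpha$.
\end{itemize}
Note that $\psi(1)\asymp\log(pr/\zeta)$. In both models,
\begin{equation}\label{eq:levels}
\alpha\le\tau\le r\alpha,\qquad\max(\sigma^2,\theta^2)\le\alpha,\qquad k\theta^2\le\tau.
\end{equation}

{\bf Signal in a row:} Let $\tail(\beta_i^*)=\min_{|J|\le d-1}\sum_{j\notin J}\beta_{ij}^{*2}$. This is the squared distance from row $i$ to the nearest row that is not shared.

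\begin{theorem}[Sparsistency]\label{thm:main}
Run Algorithm \ref{alg} with $\epsilon_s=\Lambda\alpha$ and $\epsilon_b=\Lambda\tau$. Suppose that each task $j$ satisfies $REP(\eta s_j^*)$, and that $\beta_e^{*2}\ge4\Gamma\epsilon_s$ for all $e\in S^*$. Let $\omega$ be the number of shared rows with $\tail(\beta_i^*)<20\Gamma\epsilon_b$. The following hold always under (D), and with probability at least $1-\zeta$ under (G).
\begin{itemize}
\item[(a)] {\bf Error Bound:} $\|\bh^{(j)}-\beta^{*(j)}\|^2\le5\kappa\Gamma\epsilon_s s_j^*$ for every $j$.
\item[(b)] {\bf Row Errors:} $|\widehat B\sd B^*|\le136\,\omega$.
\item[(c)] {\bf Support Recovery:} If $\omega=0$, then $\widehat B=B^*$ and $\widehat S=S^*$. Hence $\bh$ is the least squares fit on $T$, and $\|\bh^{(j)}-\beta^{*(j)}\|\le\|P_{T_j}z^{(j)}\|$.
\end{itemize}
\end{theorem}

Under (G), exact recovery therefore needs $O(\kappa^4\sigma^2\psi(1))$ for singletons and $O(\kappa^4\sigma^2\psi(k))$ for rows. For bounded $\kappa$, neither order can be lowered on any design.

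\begin{theorem}[Necessity]\label{thm:lower}
Let $p\ge16$, $z\sim\mathcal N(0,\sigma^2I)$ and $\|x_e\|^2\le\kappa$ for all $e$. Define $\psi$ with $\ell=\log p$.
\begin{itemize}
\item[(a)] If $d\le k/2+1$, every estimator of $B^*$ errs with probability at least $\frac12$ on some $\beta^*$ whose only non-zero row has $k$ non-zero entries and $\tail\ge\sigma^2\psi(k)/(8\kappa)$.
\item[(b)] If $d\ge2$, every estimator of $S^*$ errs with probability at least $\frac12$ on some $\beta^*$ whose only non-zero entry has square at least $\sigma^2\psi(1)/(4\kappa)$.
\end{itemize}
\end{theorem}

{\bf Remark 1.} Theorem 1 of \cite{JS} is set in model (D). It needs $\eta\gtrsim\kappa^4r/w$. It also needs squared magnitude $\gtrsim\kappa^6(r^3/w^2)s^*\lambda^2$ for each singleton and for $d$ entries of each shared row. We need $\eta=O(\kappa^2)$, with $O(\kappa^6s^*\lambda^2)$ for singletons and $O(\kappa^6rs^*\lambda^2)$ for the whole tail of a row. Since $w<r$, their hypotheses imply ours up to absolute constants. Part (c) bounds the error in task $j$ by $\lambda\sqrt{s_j^*}$, which also sharpens their error bound.

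{\bf Remark 2.} The algorithm of \cite{JS} has to be changed for (c) to hold. Take identity designs, no noise, $r=3$, $w=3/2$ and one non-zero row $(100,10,1)$. With a small stopping threshold, that algorithm selects three singletons and never reports the row as shared. Remark 1 compares with the conditions as stated in \cite{JS}; we use none of the results there.

{\bf Remark 3.} The algorithm needs $d$, $k$, $\kappa$ and the noise level, with $\sigma$ known exactly under (G). A single bound $k$ is used for all rows. We have not optimized the constants or the powers of $\kappa$.

\begin{corollary}\label{cor}
Let $X^{(j)}$ have independent $\mathcal N(0,\Sigma^{(j)})$ rows, where $\Sigma^{(j)}$ has eigenvalues in $[1,\kappa_0]$. Let $z\sim\mathcal N(0,\sigma^2I)$ be independent of $X$. Put $\gamma_{ij}=\sqrt{n_j}\beta_{ij}^*/\sigma$ and $\zeta=1/p$. There is a constant $c=c(\kappa_0)$ such that, if
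\[
n_j\ge c\,(s_j^*\log p+\log r),\qquad\min_{e\in S^*}\gamma_e^2\ge c\log(pr),\qquad\min_{i\in B^*}\tail(\gamma_i)\ge c\,\psi(k),
\]
then Algorithm \ref{alg}, run on the designs $2X^{(j)}/\sqrt{n_j}$, returns $B^*$ and $S^*$ with probability at least $1-2/p$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma \ref{lem:noise}, and follow one local and one global measure of error. For a state with support $A$, let $E_j=\sum_{i:(i,j)\notin A}\beta_{ij}^{*2}$ and $E=\sum_jE_j$. The local invariant is
\[
I(a):\qquad|S_j\cup T_j|\le2s_j^*\quad\text{and}\quad E_j\le8\Gamma as_j^*\quad\text{for all }j.
\]
Let $H=\{e:\beta_e^{*2}\ge\Gamma\epsilon_s/4\}$, so that $S^*\subseteq H\subseteq T$. The \emph{reference support} of a state is $\bar A=H\cup(B\times[r])$. It depends on the state only through $B$. Define
\[
N_s(\Omega)=|A\sd\bar A|,\qquad N_b(\Omega)=|B\sd B^*|,\qquad D_b(\Omega)=E+\Gamma\epsilon_sN_s+\Gamma bN_b.
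\]
Call a state \emph{admissible} if $|A_j\cup T_j|\le K_j$ for all $j$. Our constants give
\begin{equation}\label{eq:aK}
\alpha K_j\le0.011\,\Gamma as_j^*\qquad\text{for all }a\ge\epsilon_s.
\end{equation}
The proof rests on two lemmas about one round, from a state $\Omega_0$ to a state $\Omega'$. Both are proved in Appendix \ref{app:round}.

\begin{lemma}[Stopping Size]\label{lem:size}
Let $a\ge\epsilon_s$ and let $\Omega_0$ satisfy $I(a)$. Suppose that either
\begin{itemize}
\item[(i)] $b=\infty$ and $B_0=\emptyset$, or
\item[(ii)] $a=\epsilon_s$, $\epsilon_b\le b<\infty$ and $D_b(\Omega_0)\le512\,\Gamma bs_b$.
\end{itemize}
Then all states of the forward phase are admissible, and $\Omega'$ satisfies $I(a/2)$.
\end{lemma}

\begin{lemma}[Contraction]\label{lem:contract}
In case (ii), $D_b(\Omega')\le\frac14D_b(\Omega_0)+102\,\Gamma b\,\omega_b$, where $\omega_b$ is the number of shared rows with $\tail(\beta_i^*)<20\Gamma b$.
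\end{lemma}

In the first round $a\ge\|y\|^2$. By REP and (N1) of Lemma \ref{lem:noise},
\[
\|\beta^{*(j)}\|\le\|P_{T_j}(y^{(j)}-z^{(j)})\|\le\sqrt a+\sqrt{\alpha K_j}.
\]
So the empty state satisfies $I(a)$. By Lemma \ref{lem:size}(i), Stage I ends with $B=\emptyset$ and $I(\epsilon_s/2)$.

At that point $E\le4\Gamma\epsilon_spr$, $N_s\le pr$ and $N_b\le s_b$. Stage II begins with $b\ge pr\epsilon_s$, so (ii) holds. Whenever (ii) holds, Lemma \ref{lem:contract} and $\omega_b\le s_b$ give $D_b(\Omega')\le256\,\Gamma bs_b$. The next threshold is $b$ or $b/2$, and $D_{b/2}\le D_b$. Hence (ii) and $I(\epsilon_s/2)$ persist to the end.

(a) The final state is admissible, since $|A_j\cup T_j|\le2s_j^*+256s_b$. Lemma \ref{lem:geom}(ii), (N1) and \eqref{eq:aK} bound the squared error by $\kappa E_j+\alpha K_j\le5\kappa\Gamma\epsilon_ss_j^*$.

(b) The last $t_2+1$ rounds have $b=\epsilon_b\le r\epsilon_s$. So the final state satisfies
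\[
D_{\epsilon_b}\le4^{-t_2-1}\cdot512\,\Gamma\epsilon_bp+136\,\Gamma\epsilon_b\omega<\Gamma\epsilon_s+136\,\Gamma\epsilon_b\omega.
\]
As $\epsilon_s\le\epsilon_b$, the integer $N_b$ is less than $1+136\,\omega$.

(c) If $\omega=0$, the same inequality forces $N_b=N_s=0$. Then $B=B^*$ and $A=\bar A=T$. The error bound follows from Lemma \ref{lem:geom}(ii).
\end{proof}

\appendix
\section{Auxiliary Lemmas for Theorem \ref{thm:main}}
Let $f(A)=\|(I-P_A)X\beta^*\|^2$, and let $f_j(A)$ be the contribution of task $j$. For a state $\Omega$, put $\Xi(\Omega)=\alpha N_s(\Omega)+\tau N_b(\Omega)$. The first lemma is standard; compare \cite{DK}.

\begin{lemma}[Least Squares Geometry]\label{lem:geom}
Let $A$ be the support of an admissible state.
\begin{itemize}
\item[(i)] Let $C,I\subseteq A\cup T$ be disjoint. Then $1\le\|(I-P_C)x_e\|^2\le\kappa$ for $e\in I$, and for every vector $v$,
\[
\kappa^{-1}\|(P_{C\cup I}-P_C)v\|^2\le\sum_{e\in I}\ip{u_e(C)}{v}^2\le\kappa\|v\|^2.
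\]
\item[(ii)] We have $f_j(A)\le\kappa E_j$ and $\|X_A^+X\beta^*-\beta^*\|^2\le f(A)$. The fit $\bh=X_A^+y$ satisfies $\|\bh^{(j)}-\beta^{*(j)}\|^2\le f_j(A)+\|P_{A_j}z^{(j)}\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The Gram matrix of the projected columns in (i) is a Schur complement in $X_{C\cup I}^TX_{C\cup I}$, so its eigenvalues lie in $[1,\kappa]$. After the columns are normalized, they lie in $[1/\kappa,\kappa]$. These columns span the range of $P_{C\cup I}-P_C$, which gives (i). For (ii), apply REP to the part of $\beta^*$ outside $A$ and to the two error vectors, using $X(\bh-\beta^*)=P_Az-(I-P_A)X\beta^*$.
\end{proof}

The next bound is a known form of second-order Gaussian concentration; see \cite{AW}. We include a short proof.

\begin{lemma}[Concentration]\label{lem:conc}
Let $z\sim\mathcal N(0,\sigma^2I)$, let $\nabla G$ be $L$-Lipschitz, and put $V=\E\|\nabla G(z)\|^2$. For $x>0$, with probability at least $1-4e^{-x}$,
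\[
|G(z)-\E G(z)|\le4\sigma\sqrt{Vx}+4\sigma^2Lx.
\]
\end{lemma}
\begin{proof}
By scaling, take $\sigma=1$. The Maurey--Pisier inequality \cite{Pisier} states that $\E e^{t(G-\E G)}\le\E e^{\pi^2t^2\|\nabla G\|^2/8}$. Since $\|\nabla G\|$ is $L$-Lipschitz, $\|\nabla G\|\le\sqrt V+LN$ for some $N\ge0$ with $\Pr(N>u)\le e^{-u^2/2}$. In particular $\E e^{N^2/4}\le2$. Thus $\E e^{t(G-\E G)}\le2e^{4t^2V}$ for $|t|\le1/(4L)$. Apply Markov's inequality with $|t|=\min\{\sqrt{x/(4V)},1/(4L)\}$.
\end{proof}

The following lemma is the main step. A direct union bound would multiply the variance due to the rows by the entropy due to the singletons, and that product is too large. We avoid it by first controlling the scores on the reference support, and then paying only for the perturbation that the singletons cause.

\begin{lemma}[Uniform Control of Scores]\label{lem:noise}
The following hold always under (D), and with probability at least $1-\zeta$ under (G).
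\begin{itemize}
\item[(N1)] $\|P_Cz^{(j)}\|^2\le\alpha K_j$ for every $j$ and every set $C$ of at most $K_j$ entries of task $j$.
\item[(N2)] If an admissible state is reached from $\Omega_0$ by adding $m_s$ singletons and $m_b$ rows one at a time, their rewards sum to at most $\frac32f(A_0)+\Xi(\Omega_0)+\alpha m_s+\tau m_b$.
\end{itemize}
For every admissible state, with $f=f(A)$, $\Xi=\Xi(\Omega)$ and $\bh=X_A^+y$:
\begin{itemize}
\item[(N3)] $\sum_{e\in T}\chi(u_e(A))\ge f/(4\kappa)-2\Xi$.
\item[(N4)] Let $R\subseteq[p]$ and $W\subseteq R\times[r]$. Put $Q=W\sd((R\times[r])\setminus H)$ and $\Xi'=\Xi+2\tau|R|+\alpha|Q|$. Then
\[
\sum_{e\in W}\chi(h_e(A))\ge\tfrac18\|\beta_W^*\|^2-\tfrac14f-\Xi'.
\]
If $\beta_W^*=0$, this sum is at most $\frac32f+\Xi'$.
\item[(N5)] $\|(\bh-\beta^*)_Q\|^2\le2f+\Xi+\alpha|Q|$ for every set $Q$ of entries.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: means.} Let $\Phi(v)=\sum_e\phi(v_e)$. This function is even and convex, its gradient is $2$-Lipschitz, and $\|\nabla\Phi\|^2=4\Phi$. For a matrix $U$, let $\chi(U)$ be the sum of the scores of its rows. Put
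\[
v=UX\beta^*,\qquad\mu=\E\Phi(v+U\tilde z)-\E\Phi(U\tilde z),\qquad\tilde z\sim\mathcal N(0,\sigma^2I).
\]
The contribution of row $e$ to $\mu$ is an even convex function of $v_e$. It vanishes at $0$ and has a $2$-Lipschitz derivative, so it lies in $[0,v_e^2]$. Since $t^2-\phi(t)$ is $2\theta$-Lipschitz, it is also at least $v_e^2-2\theta|v_e|\ge v_e^2/2-2\theta^2$. So for any set $O$ of row indices,
\begin{equation}\label{eq:mean}
\tfrac12\|v_O\|^2-2\theta^2|O|\le\mu\le\|v\|^2.
\end{equation}

\emph{Step 2: reference matrices.} Each sum in (N2)--(N4) equals $\chi(U)$ for a matrix $U$ with rows of norm at most $1$. We attach to it counts $(q_s,q_b)$ and a matrix $\bar U$ of the same shape. The matrix $\bar U$ will have at most $rq_b$ non-zero rows, each of norm at most $1$. With $\varrho=\max(\|U\|,\|\bar U\|)$ in operator norm, we claim that
\begin{equation}\label{eq:ref}
\varrho^2\le\kappa,\qquad\varrho\,\|U-\bar U\|_F\le3\kappa\sqrt{q_s}.
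\end{equation}
We use the fact that normalizing two vectors of length at least $1$ does not increase their distance.

\emph{For (N2)}, let $q_s=N_s(\Omega_0)+m_s$ and $q_b=N_b(\Omega_0)+m_b$. Let $A_l$ be the support after $l$ additions. The rows of $U$ are the vectors $u_e(A_{l-1})$, for all $l$ and all entries $e$ of the $l$-th object. The matching row of $\bar U$ is $u_e(\bar A_{l-1})$ if that object is a row, and zero otherwise. In both matrices the non-zero rows are orthonormal, so $\varrho\le1$.

Let $N$ consist of $A_0\sd\bar A_0$ and the added singletons. Then $|N|\le q_s$, and $A_l\sd\bar A_l\subseteq N$ for all $l$. The singleton steps, together with the entries of row steps that lie in $A_{l-1}\sd\bar A_{l-1}$, contribute at most $2q_s$ to $\|U-\bar U\|_F^2$. Entries in both sets contribute nothing.

For an entry of a row step in neither set, put $g=(I-P_{A_{l-1}})x_e$ and $\bar g=(I-P_{\bar A_{l-1}})x_e$. Their difference lies in the span of the columns in $A_{l-1}\cup\bar A_{l-1}$. By REP, and since $g$ and $\bar g$ are orthogonal to the columns in $A_{l-1}$ and $\bar A_{l-1}$ respectively,
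\[
\|g-\bar g\|^2\le\|X_{A_{l-1}\cup\bar A_{l-1}}^T(g-\bar g)\|^2\le\|X_N^Tg\|^2+\|X_N^T\bar g\|^2.
\]
The vectors $g$ are mutually orthogonal with squared norm at most $\kappa$, and so are the vectors $\bar g$. These terms therefore sum to at most $2\kappa\|X_N\|_F^2\le2\kappa^2q_s$. Hence $\|U-\bar U\|_F^2\le4\kappa^2q_s$.

\emph{For (N3)}, let $(q_s,q_b)=(N_s,N_b)$. The rows of $U$ and $\bar U$ are $u_e(A)$ and $u_e(\bar A)$ for $e\in T$. Since $S^*\subseteq H$, the non-zero rows of $\bar U$ belong to $(B^*\setminus B)\times[r]$. Lemma \ref{lem:geom}(i) gives $\varrho^2\le\kappa$. From $\operatorname{tr}(P_AP_{\bar A})\ge|A\cap\bar A|$ we get $\|P_A-P_{\bar A}\|_F^2\le q_s$. Thus
\[
\|U-\bar U\|_F^2\le q_s+\|(P_A-P_{\bar A})X_T\|_F^2\le2\kappa q_s.
\]

\emph{For (N4)}, let $q_s=N_s+|Q|$ and $q_b=N_b+|R|$. Obtain $U$ from $X_A^+$ by zeroing the rows outside $W$. Obtain $\bar U$ from $X_{\bar A}^+$ by zeroing the rows outside $(R\times[r])\setminus H$. Both pseudo-inverses have norm at most $1$. They agree on the span of $X_{A\cap\bar A}$ and vanish on the orthogonal complement of the span of $X_{A\cup\bar A}$. Their difference thus has rank at most $N_s$, and $\|U-\bar U\|_F\le2\sqrt{N_s}+\sqrt{|Q|}\le3\sqrt{q_s}$. This proves \eqref{eq:ref}.

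\medskip
Steps 3 and 4 establish (N1), (N5) and, for all of these matrices at once,
\begin{equation}\label{eq:dev}
|\chi(U)-\mu|\le\tfrac12\mu+\alpha q_s+\tau q_b.
\end{equation}
If $q_b=0$, then $U$ has at most $q_s$ non-zero rows. In particular \eqref{eq:dev} is trivial when $q_s=q_b=0$.

\emph{Step 3: model (G).} A state is determined by $B\sd B^*$ and $A\sd\bar A$. Each of the three kinds of matrix $U$ is therefore specified by a word with $q_b$ row letters and $q_s$ entry letters. A letter is a row or an entry, plus one bit that says whether it describes the state or the remaining data (the ordered additions, or $R$ and $Q$). Up to zero rows, $\bar U$ is determined by the subword of row letters.

Let $\varepsilon=\zeta/80$, and set
\[
x_b=q_b\log(2p/\varepsilon),\qquad x=x_b+q_s\log(2pr/\varepsilon).
\]
The sum of $e^{-x}$ over non-empty words is at most $\sum_{n\ge1}(2\varepsilon)^n\le4\varepsilon$. The sum of $e^{-x_b}$ over non-empty words of row letters is at most $2\varepsilon$. Up to absolute constants, $x_b\lesssim q_b\ell$ and $x\lesssim q_b\ell+q_s\psi(1)$. Write
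\[
\chi(U)-\mu=(G_0-\E G_0)+(G_1-\E G_1),
\]
where $G_0=\Phi(\bar Uz)$ and $G_1=\Phi(v+Uz)-\Phi(\bar Uz)$.

Consider $G_0$. Shifting the Gaussian integral by $\theta$ gives
\[
\E\phi(\sigma\xi)\le\sigma^2e^{-\theta^2/(2\sigma^2)}=\sigma^2\min\{1,k^2/(r\ell)\}.
\]
Hence $\E\|\nabla G_0\|^2\le4\kappa\,\E G_0\le4\kappa\sigma^2q_b\min(r,k^2/\ell)$. Also $\nabla G_0$ is $2\kappa$-Lipschitz. Lemma \ref{lem:conc} at level $x_b$ gives
\[
|G_0-\E G_0|\lesssim\kappa\sigma^2q_b\big(\min(\sqrt{r\ell},k)+\ell\big)\lesssim\kappa\sigma^2\psi(k)\,q_b.
\]

Now consider $G_1$. Its gradient is $4\kappa$-Lipschitz and equals
\[
U^T[\nabla\Phi(v+Uz)-\nabla\Phi(Uz)]+U^T[\nabla\Phi(Uz)-\nabla\Phi(\bar Uz)]+(U-\bar U)^T\nabla\Phi(\bar Uz).
\]
Put $\delta=\|U-\bar U\|_F$. We bound the $L^2$ norm of each of the three terms.
\begin{itemize}
\item A convex function with $2$-Lipschitz gradient satisfies
\[
\|\nabla\Phi(v+t)-\nabla\Phi(t)\|^2\le4\big(\Phi(v+t)-\Phi(t)-\ip{\nabla\Phi(t)}{v}\big).
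\]
Take $t=Uz$. As $\nabla\Phi$ is odd, the right side has mean $4\mu$. So the first term is at most $2\varrho\sqrt\mu$.
\item The second term is at most $2\varrho\sigma\delta$, because $\nabla\Phi$ is $2$-Lipschitz.
\item A coordinate of the third term is $\ip{c}{\nabla\Phi(\bar Uz)}$ for a column $c$ of $U-\bar U$. This function of $z$ is odd and $2\varrho\|c\|$-Lipschitz. By the Gaussian Poincar\'e inequality, its second moment is at most $4\varrho^2\sigma^2\|c\|^2$. So the third term is at most $2\varrho\sigma\delta$.
\end{itemize}
Lemma \ref{lem:conc} at level $x$, with \eqref{eq:ref} and $q_s\le x$, now gives
\[
|G_1-\E G_1|\le8\sigma\sqrt{\kappa\mu x}+64\kappa\sigma^2x\le\tfrac12\mu+96\kappa\sigma^2x.
\]
For $C_0$ large enough, the two bounds imply \eqref{eq:dev}. Their total failure probability is at most $3\cdot4\cdot(2\varepsilon+4\varepsilon)=72\varepsilon$.

For (N1) and (N5), recall that a matrix $M$ of rank at most $q$ and norm at most $1$ satisfies $\|Mz\|\le\sigma(\sqrt q+\sqrt{2x})$ with probability at least $1-e^{-x}$. For (N1), take $M=P_C$ and $x=|C|\log(pr/\varepsilon)$; the failures sum to at most $2\varepsilon$. For (N5), let $M$ consist of the rows of $X_A^+$ in $Q$, take the level $x$ of the word for $(\Omega,Q)$, and use
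\begin{equation}\label{eq:lin}
\|(\bh-\beta^*)_Q\|^2\le2f+2\|Mz\|^2.
\end{equation}
These failures sum to at most $4\varepsilon$. The overall total is below $\zeta$.

\emph{Step 4: model (D).} By REP, $\|P_Cz^{(j)}\|^2\le\|X_C^Tz\|^2\le K_j\lambda^2$, which gives (N1). The rows of $U$ in task $j$ lie in the span of the columns in $A_j\cup T_j$. So each task contributes at most $\kappa K_j\lambda^2\le\alpha/3$ to $\|Uz\|^2$. At most $r$ tasks contribute, and at most $q_s$ do if $q_b=0$. Hence $3\|Uz\|^2\le\alpha q_s+\tau q_b$. Here $\chi(U)=\|v+Uz\|^2$ and $\mu=\|v\|^2$, so $|\chi(U)-\mu|\le\mu/2+3\|Uz\|^2$. This is \eqref{eq:dev}. Likewise $\|Mz\|^2\le\alpha|Q|/3$ in \eqref{eq:lin}, which gives (N5).

\emph{Step 5: conclusion.} By \eqref{eq:dev}, $\chi(U)$ lies between $\mu/2$ and $3\mu/2$, up to an error $\alpha q_s+\tau q_b$. We bound $\mu$ with \eqref{eq:mean}.

In (N2), the non-zero rows of $U$ are orthonormal and orthogonal to the columns in $A_0$. So $\mu\le\|v\|^2\le f(A_0)$.

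In (N3), take $O=\supp(\beta^*)\setminus A$. Lemma \ref{lem:geom}(i) gives $\|v_O\|^2\ge f/\kappa$. Also $|O|\le N_s+kN_b$, so $\theta^2|O|\le\Xi$ by \eqref{eq:levels}. Thus $\mu/2\ge f/(4\kappa)-\Xi$.

In (N4), Lemma \ref{lem:geom}(ii) gives $\|v-\beta_W^*\|^2\le f$. If $\beta_W^*=0$, then $\mu\le f$. In general, take $O=W\cap\supp(\beta^*)$. Then $\|v_O\|^2\ge\frac12\|\beta_W^*\|^2-f$ and $\theta^2|O|\le\tau|R|$. So $\mu/2\ge\frac18\|\beta_W^*\|^2-\frac14f-\tau|R|$.
\end{proof}

\section{Lemmas on the Stopping Size and the Contraction}\label{app:round}
\begin{proof}[Proof of Lemma \ref{lem:size}]
We show by induction that $|A_j\cup T_j|\le K_j-1$ for all $j$ throughout the forward phase. Initially this size is at most $2s_j^*+512s_b$. A step adds at most one column to each task, so the next state $\Omega$ is admissible. It remains to recover the stricter bound for $\Omega$.

\emph{Rows.} In case (i) there are none. In case (ii), write $D_0=D_b(\Omega_0)$. Suppose that $m_s$ singletons and $m_b$ rows have been added, and put $P=am_s+bm_b$. Each reward exceeded its threshold. Also $\alpha=a/\Lambda$ and $\tau\le b/\Lambda$. So (N2) gives
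\[
P\le\tfrac32\kappa E(\Omega_0)+\frac{D_0-E(\Omega_0)}{\Gamma\Lambda}+\frac P\Lambda.
\]
A singleton raises $N_s$ by at most one. A row raises $N_b$ by at most one and does not raise $N_s$. Hence
\begin{equation}\label{eq:P}
P\le2\kappa D_0,\qquad\Xi(\Omega)\le\Xi(\Omega_0)+P/\Lambda\le3\kappa D_0/\Lambda.
\end{equation}
In particular, $|B\setminus B^*|\le512s_b+P/b\le1025\,\kappa\Gamma s_b$.

\emph{Singletons.} Suppose that $m$ singletons have been added to task $j$. Their vectors $u_e$, at the times of addition, are orthonormal and lie in the range of $P_{A_j}-P_{A_{0,j}}$. Each has $\ip{u_e}{y}^2\ge\chi(u_e)>a$. By (N1), $I(a)$ and \eqref{eq:aK},
\[
am\le2f_j(A_0)+2\alpha K_j\le17\,\kappa\Gamma as_j^*.
\]
Therefore $|A_j\cup T_j|\le(2+1042\,\kappa\Gamma)s_j^*\le K_j-1$, which completes the induction.

\emph{The new state.} Let $A$ be the support at the end of the forward phase. Every singleton has reward at most $a$. By $t^2\le2\phi(t)+2\theta^2$ and \eqref{eq:levels}, we get $\ip{u_e(A)}{y}^2\le3a$ for all $e$. Lemma \ref{lem:geom}(i) then gives
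\[
\|(P_{A_j\cup T_j}-P_{A_j})y^{(j)}\|^2\le3\kappa as_j^*.
\]
With (N1), this yields $f_j(A)\le6\kappa as_j^*+2\alpha K_j$, and hence
\[
\|\bh^{(j)}-\beta^{*(j)}\|^2\le6\kappa as_j^*+3\alpha K_j\le\Gamma as_j^*.
\]
Each entry of $Z_j\setminus T_j$ contributes more than $\Gamma a$ to the left side, so $|Z_j\cup T_j|\le2s_j^*$. Moreover,
\[
\|\beta^*_{T_j\setminus Z_j}\|\le\|\bh_{T_j\setminus Z_j}\|+\sqrt{\Gamma as_j^*}\le2\sqrt{\Gamma as_j^*}.
\]
Since $S'\subseteq Z\subseteq A'$, the state $\Omega'$ satisfies $I(a/2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
Let $\Omega$ be the state at the end of the forward phase. It is admissible by Lemma \ref{lem:size}. Write $f=f(A)$, $\Xi=\Xi(\Omega)$, $\Delta=\bh-\beta^*$, $\bar a=\Gamma a$ and $\bar b=\Gamma b$. Both $\alpha/\bar a$ and $\tau/\bar b$ are at most $10^{-10}$.

No reward exceeds its threshold, so
\[
\sum_{e\in T}\chi(u_e(A))\le a|S^*\setminus A|+b|B^*\setminus B|\le aN_s(\Omega_0)+bN_b(\Omega_0)\le D_0/\Gamma.
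\]
By (N3) and \eqref{eq:P}, $f\le4\kappa(D_0/\Gamma+2\Xi)\le28\cdot10^{-5}D_0$. Hence
\begin{equation}\label{eq:Y}
Y:=2f+\Xi\le59\cdot10^{-5}D_0.
\end{equation}
We now bound each kind of mistake in the backward phase in terms of $Y$.

\emph{Wrong entries.} Let $Q_1=(Z\setminus H)\cup(S^*\setminus Z)$. On $Z\setminus H$ we have $|\bh_e|>\sqrt{\bar a}$ and $|\beta_e^*|<\sqrt{\bar a}/2$. On $S^*\setminus Z$ we have $|\Delta_e|\ge|\beta_e^*|/2\ge\sqrt{\bar a}$. Thus (N5) gives $\bar a|Q_1|/4\le\|\Delta_{Q_1}\|^2\le Y+\alpha|Q_1|$, and so
\[
\|\Delta_{Q_1}\|^2\le2Y,\qquad\bar a|Q_1|\le8Y.
\]

\emph{False rows.} Let $F=B'\setminus B^*$. A row $i\in F$ has at most $d-1$ entries in $S^*$. So $J=\{j:(i,j)\in S^*\cap Z\}$ is allowed in the definition of $c_i$. Entries of $S^*\setminus Z$ have score at most $\bar a$. The remaining entries of these rows form $W=(F\times[r])\setminus H$, on which $\beta^*$ vanishes. By (N4),
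\[
\bar b|F|\le\sum_{i\in F}c_i\le Y+2\tau|F|+\bar a|Q_1|,\qquad\text{so}\qquad\bar b|F|\le10Y.
\]

\emph{Missed rows.} Let $R=B^*\setminus B'$. For $i\in R$, let $J_i$ attain the minimum in $c_i$. Put $W=\{(i,j):i\in R,\ j\notin J_i\}$ and $E_R=\|\beta_W^*\|^2$. The set $Q$ in (N4) is contained in $(W\cap H)\cup(Z\setminus H)$, so $|Q|\le4E_R/\bar a+|Q_1|$. Therefore
\[
\bar b|R|\ge\sum_{i\in R}c_i\ge\tfrac18E_R-Y-2\tau|R|-\alpha\big(4E_R/\bar a+|Q_1|\big),
\]
which gives $E_R\le10\bar b|R|+10Y$. On the other hand, $|J_i|\le d-1$, so
\[
E_R\ge\sum_{i\in R}\tail(\beta_i^*)\ge20\bar b(|R|-\omega_b).
\]
Together these yield $\bar b|R|\le Y+2\bar b\omega_b$ and $E_R\le20Y+20\bar b\omega_b$.

\emph{The total.} A non-zero entry of $\beta^*$ outside $A'$ lies in $S^*\setminus Z$ or in this last set $W$. So
\[
E(\Omega')\le4\|\Delta_{Q_1}\|^2+E_R\le28Y+20\bar b\omega_b.
\]
Also $N_s(\Omega')\le|Z\setminus H|+|H\setminus A'|\le|Q_1|+4E(\Omega')/\bar a$. Hence
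\[
D_b(\Omega')\le5E(\Omega')+\bar a|Q_1|+\bar b(|F|+|R|)\le159Y+102\,\bar b\omega_b.
\]
By \eqref{eq:Y}, $159Y\le D_0/4$.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We combine the usual second-moment calculation for sparse detection \cite{Baraud,CCT} with Fano's inequality. Set
\[
t=\frac{\sqrt{r\ell}}k,\qquad u=\max\Big\{\frac\ell{2k},\ \frac12\log(1+t)\Big\},\qquad\gamma^2=\frac{\sigma^2u}\kappa.
\]
Then $ku\ge\psi(k)/4$. Fix $k$ disjoint blocks of $q=\lfloor r/k\rfloor\ge r/(2k)$ tasks each. Independently in each block, choose a uniform task and a uniform sign, and put $\pm\gamma$ at that position of row $i$. All other entries are zero. Let $\mathbb P_i$ be the resulting law of $y$, and let $\mathbb P_0$ be the law of $z$.

We claim that $KL(\mathbb P_i\|\mathbb P_0)\le\ell/4$. By convexity it is at most $ku/2$, which settles the case $u=\ell/(2k)$. In the other case, $\cosh u-1\le(e^u-1)^2/2\le t^2/8$. With $\beta,\beta'$ two independent draws of the matrix,
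\[
KL(\mathbb P_i\|\mathbb P_0)\le\log\E e^{\ip{X\beta}{X\beta'}/\sigma^2}\le k\log\Big(1+\frac{\cosh u-1}q\Big)\le\frac{k^2t^2}{4r}=\frac\ell4.
\]
By Fano's inequality, any estimator of a uniformly chosen $i\in[p]$ errs with probability at least $1-(\ell/4+\log2)/\log p\ge\frac12$.

In (a), the row is shared and $\tail=(k-d+1)\gamma^2\ge k\gamma^2/2\ge\sigma^2\psi(k)/(8\kappa)$. For (b), use the same construction with $k=1$. The only non-zero entry is then a singleton, and $S^*$ determines $i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The singular values of a standard Gaussian $n\times m$ matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. Take $\kappa=9\kappa_0$ and $t=\sqrt{n_j}/4$, and let $c$ be large enough that $n_j\ge16K_j$. Apply this bound to each whitened submatrix of $X^{(j)}$ with $\min(p,\lfloor K_j\rfloor)$ columns. It shows that $2X^{(j)}/\sqrt{n_j}$ satisfies $REP(K_j)$, except with probability $2p^{K_j}e^{-n_j/32}$. For large $c$ this is at most $1/(pr)$. The rescaled coefficients are $\sigma\gamma_{ij}/2$. So, for large $c$, Theorem \ref{thm:main}(c) applies conditionally on the designs.
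\end{proof}

\end{document}
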